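# Avalanches on the regularization path of hard-thresholding $K$-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how Gaussian noise variables enter the regularization path of hard-thresholding $K$-means when their number $p$ is between polynomial and subexponential in the sample size $n$. The path has up to four phases, and we find their boundaries and the number of false selections in each. One boundary is set by the contraction factor of Lloyd's algorithm, and another by a collective effect of many noise variables. When the clusters are well separated and $p\ge n^{1+\epsilon}$, this effect causes an avalanche: at a single value of the tuning parameter, order $n/\log p$ noise variables enter together and a positive fraction of the observations change cluster. We also obtain the smallest penalty that gives consistent variable selection, with its exact constant.

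## 1 Introduction

In many clustering problems only a few variables carry information about the groups. To find them, Raymaekers and Zamar (2020) proposed hard-thresholding (HT) $K$-means. For standardized observations $x_1,\dots,x_n$, it minimizes

$$\frac1n\sum_{k=1}^K\sum_{i\in C_k}\|x_i-\mu_{k,\cdot}\|^2+\lambda\,\#\{j:\mu_{\cdot,j}\ne0\}\tag{1}$$

over partitions $C$ and matrices of centers $\mu$. As $\lambda$ decreases, the solutions trace out a regularization path, on which the early variables are read as the important ones. Raymaekers and Zamar report that this path can be irregular when there are many noise variables, and they adapt their gap method to allow several variables to enter together. We ask how the noise enters the path. Where does it first appear, how many noise variables are active at a given $\lambda$, and how many can enter at once?

For a fixed partition the answer is classical. The $p$ noise variables enter one by one, starting at $\lambda\approx2\log p/n$, which is the penalty of Foster and George (1994). An estimated partition behaves differently. Take $K=2$, one informative variable drawn from an equal mixture of $N(-2.5,1)$ and $N(2.5,1)$, and let $p$ grow faster than every power of $n$, with $\log p=o(n)$. We will see that no single noise variable is worth adding when $\lambda>1.12\cdot2\log p/n$. Nevertheless, at some $\lambda>1.2\cdot 2\log p/n$, the number of active noise variables jumps from zero to order $n/\log p$.

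Sparse versions of $K$-means were popularized by Witten and Tibshirani (2010). Sufficient conditions for consistent selection in growing dimension are given by Sun et al. (2012) and Levrard (2018) for lasso-type penalties, by Chang et al. (2014) for an $\ell_0$ constraint, and by Zhao et al. (2026) for thresholded spatial medians. The preprint of Raymaekers and Zamar treats fixed $p$ and conjectures an extension to diverging $p$. Hofmeyr (2020) showed that reassigning observations inflates the degrees of freedom of $K$-means, and the same mechanism underlies our first threshold. For regression paths, the first false selection was studied by Su (2018). We know of no earlier work that gives the exact minimal penalty for (1), counts its false selections, or exhibits the jump.

Our second threshold arises because Gaussian data have exceptional projections that look clustered. Such projections were studied without sparsity by Bickel et al. (2018), and by Montanari and Zhou (2024), who construct them through stochastic control. Our sparse construction uses the optimal drift of Föllmer (1985); see also Boué and Dupuis (1998).

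Section 2 describes the model and the two constants that govern the path. Section 3 contains the main results, Section 4 applies them to the choice of $\lambda$, and Section 5 gives examples. Proofs are in the Supplementary material.

## 2 Methodology

### 2.1 The regularization path

Fix $K\ge2$ and $m\ge1$. We observe independent pairs $(y_i,z_i)$, $i=1,\dots,n$. The informative part $y_i\in\mathbb R^m$ has a fixed law $P$, and the noise $z_i\sim N(0,I_p)$ is independent of it. All $m+p$ variables are standardized by their sample means and standard deviations. We assume that

$$\log p=o(n),\qquad \log n/\log p\to\theta\in[0,\infty),$$

and write $\lambda_t=2t\log p/n$. For instance, $p=n^\gamma$ gives $\theta=1/\gamma$. We abbreviate "with probability tending to one" to w.h.p.

Let $R_j(C)$ be the fraction of the variance of variable $j$ that lies between the clusters of $C$. Minimizing (1) is equivalent to finding a partition and an active set that attain

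$$M_n(\lambda)=\max_{C,\mathcal A}\ \sum_{j\in\mathcal A}\{R_j(C)-\lambda\}.$$

Empty clusters are allowed. We call a maximizing pair $(C,\mathcal A)$ a *solution* at $\lambda$, and denote by $N$ the number of noise variables in $\mathcal A$. Comparing two solutions shows that $|\mathcal A|$ is nonincreasing in $\lambda$.

For matrices $a$ and $b$ with rows $a_k$ and $b_k$, $k=1,\dots,K$, put

$$f_{a,b}(y,z)=\max_k\{2a_k\cdot y-\|a_k\|^2+2b_k\cdot z-\|b_k\|^2\}.$$

Let $Y\sim P$ and $Z\sim N(0,I_K)$ be independent. Population $K$-means maximizes $F(a,b)=\mathbb E f_{a,b}(Y,Z)$, and we call the maximum $F^*$. By rotation invariance, $K$ noise coordinates suffice here. We assume the following.

a) $P$ has mean zero, unit variances, and a continuous density $g$ with $g(y)=O(\|y\|^{-m})$ at infinity.

b) The maximizer of $F$ is unique up to relabeling. It has the form $(a^*,0)$, and no column of $a^*$ is zero.

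Assumption b) says that the informative variables determine the population clustering. It does not follow from independence alone, as the case $P=N(0,1)$ shows.

Let $C^0$ assign each $y_i$ to the nearest $a_k^*$. We write $d(C)$ for the fraction of observations on which $C$ and $C^0$ differ, minimized over relabelings.

### 2.2 Two constants

Let $\pi_k$ be the probability of the Voronoi cell of $a_k^*$, and let $\Gamma_{kl}$ be the common face of cells $k$ and $l$. With $\sigma$ the surface measure (counting measure if $m=1$), define

$$w_{kl}=\frac{\int_{\Gamma_{kl}}g\,d\sigma}{\|a_k^*-a_l^*\|},\qquad L=\sum_{k<l}w_{kl}(e_k-e_l)(e_k-e_l)^\top,\qquad D=\operatorname{diag}(\pi).$$

Boundary integrals of this kind appear in the Hessian of Pollard (1982). The matrix $D^{-1}L$ is the linearization of the population Lloyd step in a noise coordinate. Let $\kappa$ be its largest eigenvalue. Our last assumption is nondegeneracy:

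c) $\kappa<1$, that is, $H=D-L$ is positive definite.

The first constant is

$$c_1=\frac1{1-\kappa}.$$

For the second, we replace the expectation over the noise by an exponential moment. For $c>1$, let

$$\psi_{a,b}(y)=2c\log\mathbb E\exp\{f_{a,b}(y,Z)/(2c)\},\qquad\Psi(c)=\sup_{a,b}\mathbb E\,\psi_{a,b}(Y),$$

and define

$$c_2=\inf\{c>1:\Psi(c)=F^*\}.$$

**Proposition 1.** *The function $\Psi$ is finite, convex, nonincreasing and at least $F^*$. Moreover, $1<c_2<\infty$ and $c_2\ge c_1$.*

## 3 Variable selection along the path

The phases of the path are separated by

$$t_0=(1-\theta)_+,\qquad t_1=c_1,\qquad t_2=c_2\,(1-\theta)_+ .$$

**Theorem 1.** *Assume a)–c), and let $\lambda=(1+o(1))\lambda_t$ with $t>0$. The following hold uniformly over the solutions at $\lambda$.*

1. *If $t>\max(t_1,t_2)$, then w.h.p. $\mathcal A$ is exactly the set of informative variables, and $d(C)=o_P(1)$.*
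2. *If $t_2<t<t_1$, then w.h.p. all informative variables are active, $N=p^{1-t/t_1+o_P(1)}$, and $d(C)=o_P(1)$.*
3. *If $t_0<t<t_2$ and $c=t/t_0$, then*
$$|\Psi'(c+)|-o_P(1)\le\frac{2\log(p/n)}{n}\,N\le|\Psi'(c-)|+o_P(1),$$
*where both one-sided derivatives are finite and nonzero. Furthermore, $d(C)\ge\delta$ w.h.p. for some $\delta>0$.*
4. *If $t<t_0$, then $N=p^{1-t+o_P(1)}$.*

The false selections of the second phase leave the clustering asymptotically intact. In the third phase their number stays of order $n/\log p$, and they change the clustering. The next theorem shows that if $c_2>c_1$, the path enters the third phase in a single step.

**Theorem 2.** *Assume a)–c), $\theta<1$ and $c_2>c_1$. There are constants $\delta,\bar\lambda>0$ and a random value*

$$\hat\lambda=(1+o_P(1))\,\frac{2c_2\log(p/n)}{n}$$

*such that the following hold w.h.p.*

1. *Every solution at every $\lambda\in(\hat\lambda,\bar\lambda]$ contains all informative variables and has $N\le n^{1-\delta}$. If $t_2>t_1$, it has $N=0$. The largest $d(C)$ among these solutions is $o_P(1)$.*
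2. *Every solution at every $\lambda<\hat\lambda$ has $N\ge\delta n/\log p$. If also $\lambda\ge(1-\delta)\hat\lambda$, it has $d(C)\ge\delta$.*

We call this jump an *avalanche*. When $t_2>t_1$, which always holds in Theorem 2 if $\theta=0$, the avalanche starts from the correct active set.

Two approximations explain these results. For a set $S$ of noise variables, let $x_S=|S|\log p/n$. Let $G(S)$ be the largest between-cluster variance attainable with the informative variables and $S$. Define

$$\xi_{j,k}=\frac1n\sum_{i\in C_k^0}(z_{ij}-\bar z_j),\qquad T_j=\xi_j^\top H^{-1}\xi_j .$$

With the partition held at $C^0$, variable $j$ would contribute about $\xi_j^\top D^{-1}\xi_j$. Reassigning the observations near the faces replaces $D$ by $H$. These contributions add up as long as $x_S$ is small.

**Proposition 2.** *For every $\epsilon>0$ there is an $\eta>0$ such that w.h.p., for all $S$ with $x_S\le\eta$,*

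$$\Big|G(S)-G(\emptyset)-\sum_{j\in S}T_j\Big|\le\lambda_\epsilon|S|.$$

Larger sets can move observations that are far from the faces. Their joint effect is described by $\Psi$.

**Proposition 3.** *If $\theta<1$ and $t>t_0$, then $M_n(\lambda_t)\to\Psi(t/t_0)$ in probability.*

**Remark 1 (Scope).** These results concern global minimizers of (1), with $K$ and $m$ fixed. Theorem 1 also holds when $c_2=c_1$, but we do not decide whether an avalanche occurs in that case.

## 4 Selection of $\lambda$

By Theorem 1 and the monotonicity of $|\mathcal A|$, the threshold for consistent selection is asymptotic to

$$\frac2n\max\Big\{\frac{\log p}{1-\kappa},\ c_2\log\frac pn\Big\}.$$

It exceeds $2\log p/n$ by a constant factor whenever $\kappa>0$ or $\theta=0$.

The BIC for HT $K$-means is the total within-cluster sum of squares plus $K|\mathcal A|\log n$. This is $n$ times (1) at $\lambda=K\log n/n$, so minimizing it over the whole path returns a solution at that value. The AIC corresponds in the same way to $\lambda=2K/n$. Theorem 1 and monotonicity therefore give the following.

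**Corollary 1.** *Let $p=n^{\gamma+o(1)}$ with $\gamma>0$. The BIC selects exactly the informative variables w.h.p. if*

$$K>2\max\{c_1\gamma,\ c_2(\gamma-1)\},$$

*and it selects noise variables w.h.p. under the reverse strict inequality. The AIC selects $p^{1-o_P(1)}$ noise variables.*

**Remark 2 (Local search).** The $K$-means partition of the informative variables is independent of the noise. For $t>1$ it is therefore w.h.p. a fixed point of the thresholded Lloyd algorithm at $\lambda_t$. For $t>t_1$, Proposition 2 shows more: adding up to $\eta n/\log p$ noise variables cannot improve it, even after optimal reclustering. Hence for $t_1<t<t_2$ the correct model is stable under all such moves, although the global optimum has different variables and different clusters.

## 5 Examples

### 5.1 Separated clusters

Suppose that a) and b) hold and that $g$ vanishes on the faces $\Gamma_{kl}$. Then $c_1=1<c_2$ by Proposition 1. An avalanche thus occurs for every such distribution whenever $\theta<1$.

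### 5.2 Two Gaussian clusters

The two-cluster simulation model of Raymaekers and Zamar has the form

$$Y=(\mu U\mathbf 1_m+\zeta)/\sqrt{1+\mu^2},$$

where $\mu>0$, $U$ is a uniform random sign, and $\zeta\sim N(0,I_m)$ is independent of $U$. Let $\phi$ and $\Phi$ denote the standard normal density and distribution function.

**Proposition 4.** *For $K=2$ this model satisfies a)–c), with*

$$\kappa=\frac{2(1+\mu^2)\,\phi(\mu\sqrt m)}{\mathbb E|\mu\sqrt m+\zeta_1|}.$$

*For each $m$ we have $c_2>c_1$ when $\mu$ is large enough. For $m=1$ and $\mu\ge2.5$ we have $c_1<1.12$ and $c_2>1.2$.*

The last case is the example of the introduction.

## Supplementary material

We prove Propositions 2 and 3 first, since the proof of Proposition 1 uses them.

### A. Preliminaries

Matrix norms are Frobenius norms unless marked otherwise. The symbol $\lesssim$ hides constants that do not depend on $n$, on $S$, or on the small parameters $\delta$ and $\eta$. Let $\mathbf Z$ be the raw noise matrix, with columns $\mathbf Z_j$ and sample standard deviations $\hat\sigma_j$. A tilde denotes standardization. Let $\Pi_C$ project $\mathbb R^n$ onto the vectors that are constant on clusters, and $\Pi_0$ onto the constant vectors. For a noise variable,

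$$R_j(C)=\|(\Pi_C-\Pi_0)\mathbf Z_j\|^2/(n\hat\sigma_j^2).$$

Union bounds give $\max_j|\hat\sigma_j-1|=o_P(1)$, and w.h.p. $\max_j(\bar z_j^2+\|\xi_j\|^2)\lesssim\log p/n$. An $i\times s$ standard Gaussian matrix has operator norm above $\sqrt i+\sqrt s+u$ with probability at most $e^{-u^2/2}$. Hence w.h.p., for all nonempty sets of rows $I$ and columns $S$,

$$\|\mathbf Z_{I,S}\|_{\rm op}^2\lesssim|I|\log(en/|I|)+|S|\log p.\tag{2}$$

Let $F_n(a,b)=n^{-1}\sum_if_{a,b}(\tilde y_i,\tilde z_i)$. Then $G(S)$ is the maximum of $F_n$ over all $a$ and all $b$ supported on the columns in $S$. A solution with noise part $S$ and centers $(\hat a,\hat b)$ assigns each observation to a nearest center. For every $S'$ it satisfies

$$G(S')-\lambda(m+|S'|)\le M_n(\lambda)=F_n(\hat a,\hat b)-\lambda|\mathcal A|\le G(S)-\lambda|S|.\tag{3}$$

For vectors $u,v,v'$, for $0<\epsilon\le1/2$, and with $u'=(1-\epsilon)u$, we have

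$$2u\cdot v'-\|u\|^2\le2u'\cdot v-\|u'\|^2+2\epsilon\|v\|^2+\|v-v'\|^2/\epsilon.\tag{4}$$

This follows from $2u\cdot(v'-v)\le\epsilon\|u\|^2+\|v-v'\|^2/\epsilon$ and $2u'\cdot v-\|u'\|^2\le\|v\|^2$.

A *frame* is an $s\times K$ matrix with orthonormal columns. The frames have a net of mesh $1/\log p$ and size $e^{O(s\log\log p)}$. This size is $e^{o(n)}$ when $s\lesssim n/\log p$.

**Lemma 1.** *Let $t>t_0$. W.h.p. every solution at every $\lambda\ge\lambda_t$ has $x_S\le10\log K/(t-t_0)$. For every $\eta>0$ there is a $\delta>0$ such that w.h.p. every such solution with $d(C)\le\delta$ has $x_S\le\eta$.*

*Proof.* Put $t'=(t+t_0)/2$. Choose $t''\in(t_0,t')$ and $\beta\in[1/4,1/2)$ with $2\beta t''>t_0$. Let $X_j(C)=(\|\Pi_C\mathbf Z_j\|^2-n\lambda_{t''})_+$. W.h.p. $(R_j(C)-\lambda_{t'})_+\le2X_j(C)/n$ for all noise variables $j$ and all $C$.

For fixed $C$, the $\|\Pi_C\mathbf Z_j\|^2$ are independent chi-square variables with at most $K$ degrees of freedom. Since $p^{1-2\beta t''}=o(n)$,

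$$\mathbb E\exp\Big\{\tfrac14\sum_jX_j(C)\Big\}\le\big(1+(1-2\beta)^{-K/2}p^{-2\beta t''}\big)^p=e^{o(n)}.$$

Consider a family of at most $e^{hn}$ partitions that depends only on the $y_i$, with $h>0$ fixed. By Markov's inequality and a union bound, w.h.p. $\sum_jX_j(C)\le5hn$ throughout the family. Active variables have $R_j(C)\ge\lambda_t$, so a solution whose partition is in the family has $(t-t_0)x_S\le10h$.

For the family of all partitions, take $h=\log K$. For the family $\{d(C)\le\delta\}$, we can take $h$ arbitrarily small by decreasing $\delta$. ∎

**Lemma 2.** *We have $G(\emptyset)\to F^*$ in probability. For every $\delta>0$ there is an $\eta>0$ such that the following holds w.h.p. Whenever $b$ is supported on a set with $x_S\le\eta$ and $F_n(a,b)\ge F^*-\eta$, we have $\|a-a^*\|\le\delta$ after relabeling, $\|b\|\le\delta$, and $d(C)\le\delta$ for every nearest-center partition $C$.*

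*Proof.* We may enlarge $S$ so that $|S|\ge K$. Let $\mathcal W$ be the quadratic Wasserstein distance and $\nu$ the law of $(Y,Z)$.

For a fixed set $S$ and frame $V$, the pairs $(y_i,V^\top z_{i,S})$ are a sample from $\nu$. The expected $\mathcal W$-distance from their empirical law to $\nu$ tends to zero. Given the $y_i$, this distance is an $n^{-1/2}$-Lipschitz function of the Gaussian matrix $\mathbf Z_SV$, and its conditional mean does not depend on $(S,V)$. There are at most $e^{(\eta+o(1))n}$ pairs $(S,V)$ with $V$ in the net. By Gaussian concentration, w.h.p. all these distances are at most $2\sqrt\eta$.

By (2), passing to arbitrary frames and standardizing the data adds $O(\sqrt\eta)+o_P(1)$. Choose $V$ so that its range contains the rows of $b$. Integrating (4), with $\epsilon=\sqrt\eta$, over an optimal coupling gives

$$F\big((1-\sqrt\eta)a,(1-\sqrt\eta)bV\big)\ge F_n(a,b)-O(\sqrt\eta).$$

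This holds for all $a$ and all $b$ supported on $S$. Together with $F_n(a^*,0)\to F^*$, it proves the first claim.

Every maximizing sequence for $F$ converges to $(a^*,0)$ up to relabeling. Indeed, along a subsequence each center either converges or escapes to infinity. Since $f_{a,b}\le\|y\|^2+\|z\|^2$, Fatou's lemma shows that the finite limits alone attain $F^*$, and b) identifies them. This gives the bounds on $a$ and $b$.

Finally, put $\alpha_k^*(y)=2a_k^*\cdot y-\|a_k^*\|^2$. By (2), the $K$ scores in $f_{a,b}(\tilde y_i,\tilde z_i)$ are close to the $\alpha_k^*(y_i)$ in mean square over $i$. The two largest entries of $\alpha^*(Y)$ are almost surely distinct, so $d(C)$ is small too. ∎

### B. Proof of Proposition 2

For $\ell,u\in\mathbb R^K$, let $k(\ell)$ be the first index maximizing $\ell_k$, and put

$$r(\ell,u)=\max_k(\ell_k+u_k)-\ell_{k(\ell)}-u_{k(\ell)}.$$

This is the gain from reassigning one observation. It lies in $[0,2\|u\|]$, and it vanishes unless the two largest entries of $\ell$ are within $2\|u\|$ of each other.

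Let $\alpha:\mathbb R^m\to\mathbb R^K$ range over affine maps near $\alpha^*$. By a), the integrals of $g$ over hyperplanes are bounded. The variables $(\alpha_k-\alpha_l)(Y)$, $k\ne l$, therefore have uniformly bounded densities.

**Step 1: the mean gain.** We claim that $\mathbb E\,r(\alpha(Y),u)\lesssim\|u\|^2$ for all $u$, and that

$$\mathbb E\,r(\alpha(Y),u)=\tfrac14u^\top Lu+o(\|u\|^2)\quad\text{as }(\alpha,u)\to(\alpha^*,0).\tag{5}$$

Let $E_{kl}$ be the set of $y$ with $k(\alpha(y))=k$ and $k(\alpha(y)+u)=l\ne k$. On this set $(\alpha_k-\alpha_l)(y)=v(u_l-u_k)$ for some $v\in[0,1]$, and $r=(1-v)(u_l-u_k)$. The contribution of $E_{kl}$ to the mean is thus

$$\frac{(u_l-u_k)_+^2}{\|\nabla(\alpha_k-\alpha_l)\|}\int_0^1(1-v)\int_{\{\alpha_k-\alpha_l=v(u_l-u_k)\}}g\,1_{E_{kl}}\,d\sigma\,dv.$$

This proves the bound. In the limit, the hyperplane tends to the bisector of $a_k^*$ and $a_l^*$. Ties with a third center form a null set in this bisector, so the indicator converges almost everywhere to that of $\Gamma_{kl}$. By a) and dominated convergence, the contribution is $\frac14(u_l-u_k)_+^2(w_{kl}+o(1))$. Summing over ordered pairs gives (5).

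**Step 2: uniform concentration.** Let $B$ be a $K\times p$ matrix supported on a nonempty set $S$. Suppose that $\rho=\|B\|\le1$, $x=x_S\le1$ and $\|h\|\le\rho$. Write $r=r(\alpha(y),2Bz+h)$, and let $\mathbb E_n$ and $\Pr_n$ denote sample averages. We claim that w.h.p., uniformly in $(S,\alpha,B,h)$,

$$|\mathbb E_nr-\mathbb Er|\lesssim\rho^{3/2}x^{1/2}+\rho x^{3/4}\le(\rho^{1/2}+x^{1/4})(\rho^2+x).\tag{6}$$

We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). Suppose a class of sets picks out at most $\mathcal S$ subsets of any $2n$ points, and put $v=n^{-1}\log(4\mathcal S/\beta)$. Then, with probability at least $1-2\beta$, all sets $E$ in the class satisfy

$$|{\Pr}_n(E)-\Pr(E)|\lesssim\sqrt{v\Pr(E)}+v.$$

Each set $\{r>\tau\}$ is a Boolean combination of boundedly many half-spaces in $m+|S|$ coordinates. As $\log n\lesssim\log p$, the class of all such sets with $|S|=s$ has $\log\mathcal S\lesssim s\log p$. Taking $\beta=p^{-s}$ and summing over $s$, we get the inequality with $v\lesssim x$ for all these sets simultaneously.

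The bounded densities and the Gaussian tails of $Bz$ give $\Pr(r>\tau)\lesssim\rho e^{-\omega\tau^2/\rho^2}$ for a constant $\omega>0$. With $\tau_0=\rho x^{-1/4}$, it follows that

$$\int_0^{\tau_0}|{\Pr}_n(r>\tau)-\Pr(r>\tau)|\,d\tau\lesssim\rho^{3/2}x^{1/2}+\rho x^{3/4},\qquad\mathbb E\,r1_{r>\tau_0}\lesssim\rho x.$$

It also follows that $I=\{i:r_i>\tau_0\}$ has $|I|\lesssim nx$. By (2),

$$\frac1n\sum_{i\in I}r_i\lesssim\frac\rho n\Big(\sqrt{|I|}\,\|\mathbf Z_{I,S}\|_{\rm op}+|I|\Big)\lesssim\rho x\sqrt{\log(e/x)}.$$

These three bounds prove (6).

**Step 3: a quadratic expansion.** Let $\|a-a^*\|\le\delta$ and $\|b\|\le\delta$, with $b$ supported on $S$ and $x_S\le\eta$. We show that for any $\epsilon'>0$, if $\delta$ and $\eta$ are small enough, then w.h.p. and uniformly

$$\Big|F_n(a,b)-F_n(a,0)-\sum_{j\in S}\big(2\xi_j\cdot b_{\cdot,j}-b_{\cdot,j}^\top Hb_{\cdot,j}\big)\Big|\le\epsilon'(\|b\|^2+x_S).\tag{7}$$

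The informative scores $2a_k\cdot\tilde y_i-\|a_k\|^2$ equal $\alpha_k(y_i)$ for an affine map $\alpha$ near $\alpha^*$. The noise scores equal $2Bz_i+h$, where $B_{kj}=b_{kj}/\hat\sigma_j$ and $h_k=-2(B\bar z)_k-\|b_k\|^2$. Thus $\|B-b\|=o_P(1)\|b\|$ and $\|h\|\lesssim(\sqrt\eta+\delta)\|b\|$.

Let $C$ be the partition induced by $\alpha$, and define $\xi_j(C)$ as $\xi_j$ with $C$ in place of $C^0$. Then

$$F_n(a,b)-F_n(a,0)=2\sum_{j\in S}\frac{\xi_j(C)\cdot b_{\cdot,j}}{\hat\sigma_j}-\sum_k\frac{|C_k|}n\|b_k\|^2+\mathbb E_nr.$$

We treat the three terms in turn.

- The fraction $d'$ of labels on which $C$ and $C^0$ differ is uniformly small for small $\delta$. Given the $y_i$, affine maps induce only $n^{O(1)}$ partitions, and each entry of $\xi_j(C)-\xi_j$ is centered Gaussian with variance at most $d'/n$. A union bound gives $\|\xi_j(C)-\xi_j\|^2\lesssim d'\log p/n$ for all $j$ and all these $C$. By Cauchy–Schwarz, we may replace $\xi_j(C)/\hat\sigma_j$ by $\xi_j$.
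- We may replace $|C_k|/n$ by $\pi_k$, since they differ by at most $d'+o_P(1)$.
- By (6), we may replace $\mathbb E_nr$ by $\mathbb Er$. Now integrate (5) over $u=2Bz+h$, using the bound in Step 1 and the bounded fourth moment of $\|u\|/\rho$. The result is $\operatorname{tr}(b^\top Lb)$, up to an arbitrarily small multiple of $\|b\|^2$.

As $H=D-L$, this proves (7).

**Step 4: optimization.** For small $\eta$, Lemma 2 places the maximizers defining $G(S)$ and $G(\emptyset)$ in the range of (7). Using $F_n(a,0)\le G(\emptyset)$ and maximizing the quadratic, we get

$$G(S)-G(\emptyset)\le\sum_{j\in S}\xi_j^\top(H-\epsilon'I)^{-1}\xi_j+\epsilon'x_S\le\sum_{j\in S}T_j+O(\epsilon')x_S.$$

For the lower bound, take the $a$ that attains $G(\emptyset)$, and $b_{\cdot,j}=H^{-1}\xi_j$ for $j\in S$. Then $\|b\|^2\lesssim x_S$, so (7) applies for small $\eta$. It gives $G(S)-G(\emptyset)\ge\sum_{j\in S}T_j-O(\epsilon')x_S$. Since $\lambda_\epsilon|S|=2\epsilon x_S$, a small $\epsilon'$ completes the proof. ∎

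### C. Proof of Proposition 3

**Upper bound.** We show, for every $\theta$ and every $c>1$, that uniformly over sets with $x_S$ below any fixed constant,

$$G(S)\le\Psi(c)+2ct_0x_S+o_P(1).\tag{8}$$

With $c=t/t_0$, the upper bound in the proposition then follows from Lemma 1 and (3).

We may assume that $s=|S|\ge K$. The matrix $\Pi_C\mathbf Z_S$ has rank at most $K$, so its norm equals that of $\Pi_C\mathbf Z_SV$ for some frame $V$. By (2), ignoring the $\hat\sigma_j$ and moving $V$ to the net changes the between-cluster variance by $o_P(1)$. Hence

$$G(S)\le\max_{V,a,b}\frac1n\sum_if_{a,b}(\tilde y_i,V^\top z_{i,S})+o_P(1),$$

with $V$ in the net and $b\in\mathbb R^{K\times K}$. The maximizing centers can be taken to be cluster means, which have norm $O(\sqrt n)$. At a further cost of $o(1)$, we may therefore restrict $(a,b)$ to a fixed grid of mesh $1/n$ and polynomial size.

Since $\log\binom ps\le s\log(p/n)+s\log(en/s)$, the number of choices of $(S,V,a,b)$ with $|S|=s$ is at most $\exp\{nt_0x_S+o(n)\}$.

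Applying (4) to the $a_k$ gives

$$\psi_{a,b}(y')\le\psi_{(1-\epsilon)a,b}(y)+2\epsilon\|y\|^2+\|y-y'\|^2/\epsilon.$$

The empirical law of the $\tilde y_i$ tends to $P$ in $\mathcal W$, so $\sup_{a,b}n^{-1}\sum_i\psi_{a,b}(\tilde y_i)\le\Psi(c)+o_P(1)$. Condition on values of the $y_i$ for which this supremum is at most $\Psi(c)+\epsilon$. For each choice of $(S,V,a,b)$, the exponential Markov inequality gives

$$\Pr\Big(\frac1n\sum_if_{a,b}(\tilde y_i,V^\top z_{i,S})>\Psi(c)+2ct_0x_S+2\epsilon\Big)\le\exp\Big\{-nt_0x_S-\frac{\epsilon n}{2c}\Big\}.$$

A union bound over these choices and over $s$ proves (8).

**Lower bound: a controlled random walk.** Fix $(a,b)$, $\epsilon>0$ and $c=t/t_0$. Replace the maximum in $f_{a,b}$ by $\tau\log\sum_k\exp(\cdot/\tau)$. The resulting function $f^\tau$ lies between $f_{a,b}$ and $f_{a,b}+\tau\log K$. Its first three derivatives in $z$ are bounded uniformly in $(y,z)$. With $\Delta=1/J$ for an integer $J$, the same holds for the $w$-derivatives of

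$$\Lambda_q(y,w)=\log\mathbb E\exp\{f^\tau(y,w+\sqrt{1-q\Delta}\,Z)/(2c)\},\qquad q=0,\dots,J,$$

with bounds that do not depend on $J$. Let $\zeta_0,\dots,\zeta_{J-1}$ be $N(0,I_K)$ vectors, independent of each other and of $Y$. Define

$$W_0=0,\qquad h_q=\nabla_w\Lambda_{q+1}(Y,W_q),\qquad W_{q+1}=W_q+\sqrt\Delta\,\zeta_q+\Delta h_q.$$

Taylor expansion of the identity $e^{\Lambda_q(y,w)}=\mathbb Ee^{\Lambda_{q+1}(y,w+\sqrt\Delta Z)}$ gives

$$\Lambda_q=\Lambda_{q+1}+\tfrac\Delta2\big(\operatorname{tr}\nabla^2\Lambda_{q+1}+\|\nabla\Lambda_{q+1}\|^2\big)+O(\Delta^{3/2}).$$

Expanding $\Lambda_{q+1}(Y,W_{q+1})$ around $W_q$ and comparing, we obtain

$$\mathbb E\Lambda_{q+1}(Y,W_{q+1})=\mathbb E\Lambda_q(Y,W_q)+\tfrac\Delta2\mathbb E\|h_q\|^2+O(\Delta^{3/2}).$$

Sum over $q$. Choosing $\tau$ small and then $J$ large yields

$$\mathbb Ef_{a,b}(Y,W_J)-c\Delta\sum_q\mathbb E\|h_q\|^2\ge\mathbb E\psi_{a,b}(Y)-\epsilon.\tag{9}$$

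**Lower bound: realizing the walk with noise variables.** Form $JK$ disjoint blocks of $\lfloor p/(JK)\rfloor$ noise variables, one for each step $q$ and coordinate $l$. We construct $n$ copies of the walk recursively, with $Y=y_i$ in the $i$th copy.

At step $q$, let $v\in\mathbb R^n$ collect the $n$ values of $\sqrt\Delta(h_{q,l}-\mathbb Eh_{q,l})$. This vector is independent of block $(q,l)$, and $\|v\|^2/n\to\beta_{q,l}:=\Delta\operatorname{Var}(h_{q,l})$ in probability. If $\beta_{q,l}>0$, select from the block the

$$s_{q,l}=\lceil n\beta_{q,l}/(2t_0\log p)\rceil$$

columns with the largest inner products with $v/\|v\|$. These inner products are upper order statistics of independent standard normals. As $\log(p/s_{q,l})=(t_0+o(1))\log p$, their average is $(1+o_P(1))\sqrt{2t_0\log p}$. The components orthogonal to $v$ are independent of the selection. Therefore

$$s_{q,l}^{-1/2}\sum_{j\text{ selected}}\mathbf Z_j=\zeta+v+o_P(\sqrt n),$$

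where $\zeta$ is the part of the left side orthogonal to $v$, plus an auxiliary $N(0,1)$ multiple of $v/\|v\|$. If $\beta_{q,l}=0$, select one fixed column, call it $\zeta$, and put $s_{q,l}=1$.

In both cases $\zeta$ is $N(0,I_n)$ given the $y_i$ and all earlier stages. Use its entries as the increments $\zeta_{q,l}$ of the $n$ copies. By induction, the copies are independent and each has the law of the walk.

Let $S$ be the set of all selected variables, and let $\mathbf W$ be the $n\times K$ matrix of endpoints. Let column $l$ of $V$ have entries $\sqrt{\Delta/s_{q,l}}$ on the variables selected from the blocks $(q,l)$, and zeros elsewhere. Then $V$ is a frame, and

$$\mathbf Z_SV=\mathbf W-\mathbf 1\bar h^\top+o_P(\sqrt n),\qquad\bar h=\Delta\sum_q\mathbb Eh_q=\mathbb EW_J.$$

Uniformly in $C$, it follows that

$$\sum_{j\in S}R_j(C)\ge\frac{1-o_P(1)}n\|(\Pi_C-\Pi_0)\mathbf Z_SV\|^2=\frac1n\|\Pi_C\mathbf W\|^2-\|\bar h\|^2-o_P(1).$$

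Adding the informative variables and maximizing over $C$ gives

$$G(S)\ge\mathbb Ef_{a,b}(Y,W_J)-\|\bar h\|^2-o_P(1).$$

The penalty satisfies $\lambda_t|S|\to c\Delta\sum_q(\mathbb E\|h_q\|^2-\|\mathbb Eh_q\|^2)$. By Jensen's inequality, $\|\bar h\|^2\le c\Delta\sum_q\|\mathbb Eh_q\|^2$. So (3) and (9) give $M_n(\lambda_t)\ge\mathbb E\psi_{a,b}(Y)-\epsilon-o_P(1)$. Since $(a,b)$ and $\epsilon$ were arbitrary, the proof is complete. ∎

### D. Solutions with few noise variables

Let $Q(t)=\#\{j:T_j>\lambda_t\}$. Given the $y_i$, the vectors $\sqrt n\,\xi_j$ are independent centered Gaussians with a common covariance, which tends to $D-\pi\pi^\top$. As $L\mathbf 1=0$, the largest eigenvalue of $H^{-1}(D-\pi\pi^\top)$ is $1/(1-\kappa)=t_1$. The conditional probability that $T_j>\lambda_t$ is therefore $p^{-t/t_1+o_P(1)}$. Hence

$$Q(t)=p^{1-t/t_1+o_P(1)}\ \text{ for }0<t<t_1,\qquad Q(t)=0\text{ w.h.p. for }t>t_1.\tag{10}$$

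**Lemma 3.** *For every $\epsilon>0$ there are $\eta,\bar\lambda>0$ such that the following holds w.h.p. for all $t>2\epsilon$. Every solution at $\lambda\in[\lambda_t,\bar\lambda]$ with $x_S\le\eta$ contains all informative variables, its noise part maximizes $G(S)-\lambda|S|$, and*

$$N\le\{1+(t_1+1)/\epsilon\}\,Q(t-2\epsilon).$$

*Proof.* By (3), $F_n(\hat a,\hat b)\ge G(\emptyset)-m\bar\lambda$. For small $\eta$ and $\bar\lambda$, Lemma 2 and b) show that $\hat a$ has no zero column. This gives the first two claims. Proposition 2 now yields

$$0\le G(S)-G(\emptyset)-\lambda|S|\le\sum_{j\in S}(T_j-\lambda_{t-\epsilon}).$$

The terms with $T_j\le\lambda_{t-2\epsilon}$ are at most $-\lambda_\epsilon$. There are at most $Q(t-2\epsilon)$ other terms, and by (10) each is at most $\lambda_{t_1+1}$. ∎

### E. Proofs of Proposition 1 and the theorems

**Proof of Proposition 1.** Taking $(a,b)=(a^*,0)$ gives $\Psi\ge F^*$. The bound $f_{a,b}\le\|y\|^2+\|z\|^2$ gives $\Psi(c)\le m-cK\log(1-1/c)$. Every function of the form $c\mapsto2c\log\mathbb Ee^{X/(2c)}$ is convex and nonincreasing, so $\Psi$ is too.

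Next take $a=a^*$ and $b_k=\beta e_k$. On the region where $Z_k$ is the largest coordinate of $Z$, bound $f_{a,b}$ below by its $k$th score. A Gaussian shift gives

$$\Psi(c)\ge2c\,\mathbb E\log\sum_ke^{\alpha_k^*(Y)/(2c)}-\beta^2\Big(1-\frac1c\Big)+2c\log\Pr\Big(Z_1+\frac\beta c>\max_{l>1}Z_l\Big).\tag{11}$$

At $c=1$, the first term is strictly larger than $\mathbb E\max_k\alpha_k^*(Y)=F^*$. Choosing $\beta$ large and then $c$ close to $1$ shows that $c_2>1$.

The function $\Psi$ does not depend on $p$. For the remaining claims we may thus take $p=\lceil e^{\sqrt n}\rceil$, for which $t_0=1$ and $M_n(\lambda_c)\to\Psi(c)$.

For large $c$, Lemma 1 puts every solution at $\lambda_c$ in the range of Lemma 3 with $\epsilon=1$. By (10), $N=0$ w.h.p. Hence $\Psi(c)=F^*$, and $c_2<\infty$.

If $1<c<c_1$, choose $\epsilon$ with $c+2\epsilon<c_1$, and take $\eta$ from Proposition 2. By (10), w.h.p. there are at least $\lfloor\eta n/\log p\rfloor$ variables with $T_j>\lambda_{c+2\epsilon}$. Selecting that many of them gives $\Psi(c)\ge F^*+2\epsilon\eta$. Hence $c_2\ge c_1$. ∎

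**Proof of Theorem 1.** *Parts 1 and 2.* Let $t>t_2$. By Lemma 1, $x_S$ is bounded. By continuity, $\Psi(c_2)=F^*$. Combining (3) with (8) at $c=c_2$ gives

$$F^*-o_P(1)\le G(S)-\lambda|S|\le F^*-2(t-t_2)x_S+o_P(1).$$

Thus

$$x_S=o_P(1)\quad\text{whenever }t>t_2.\tag{12}$$

Lemma 2 gives $d(C)=o_P(1)$. Lemma 3 and (10), with $\epsilon$ arbitrarily small, give part 1 and all of part 2 except the lower bound on $N$.

For that bound, take $\epsilon$ with $t+3\epsilon<t_1$, and let $S'=\{j:T_j>\lambda_{t+3\epsilon}\}$. Since $t>t_2\ge t_1(1-\theta)$, we have $1-t/t_1<\theta$, so $x_{S'}=o_P(1)$. By Proposition 2 and the optimality of $S$, w.h.p.

$$\lambda_\epsilon|S'|\le G(S')-G(\emptyset)-\lambda|S'|\le G(S)-G(\emptyset)-\lambda|S|\le\lambda_{t_1+1}N.$$

Apply (10) and let $\epsilon\to0$.

*Part 3.* By Lemma 1, $x_S$ is bounded. Proposition 3, the monotonicity of $M_n$ and the continuity of $\Psi$ give $M_n(\lambda)\to\Psi(c)$. For $c'>1$, evaluating the solution at the penalty $\lambda_{c't_0}$ gives

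$$\Psi(c')\ge\Psi(c)-2t_0x_S(c'-c)-o_P(1).$$

Let $c'$ approach $c$ from either side, and use $t_0\log p\sim\log(p/n)$. This proves the bounds on $N$. The derivatives are nonzero because $\Psi$ is convex and $\Psi(c)>\Psi(c_2)$. The bound on $d(C)$ follows from the second part of Lemma 1.

*Part 4.* W.h.p. $M_n(\lambda)>0$, so every solution has at least two nonempty clusters. For a fixed partition of this kind, the $\|(\Pi_C-\Pi_0)\mathbf Z_j\|^2$ are independent chi-square variables with between $1$ and $K-1$ degrees of freedom. The number exceeding $n\lambda_{t\pm\epsilon}$ is binomial with mean $p^{1-t\mp\epsilon+o(1)}$. For small $\epsilon$, this mean grows faster than $n$.

By Chernoff's inequality and a union bound over the $K^n$ partitions, w.h.p. all these counts are within a factor 2 of their means. Since $\max_j|\hat\sigma_j-1|=o_P(1)$, the number $N$ lies between the two counts for the optimal partition. Let $\epsilon\to0$. ∎

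**Proof of Theorem 2.** As $c_2>c_1$, we can fix $\epsilon>0$ with $t_2-3\epsilon>t_1t_0$. If $t_2>t_1$, we also require $t_2-3\epsilon>t_1$. Take $\eta$ and $\bar\lambda$ from Lemma 3, and call a solution *small* if $x_S\le\eta$.

By Lemma 3, w.h.p. all small solutions at $\lambda\in[\lambda_{t_2-\epsilon},\bar\lambda]$ contain the informative variables and have $N=O(Q(t_2-3\epsilon))$. If $t_2>t_1$, this means $N=0$. Otherwise $\theta>0$ and $1-(t_2-3\epsilon)/t_1<\theta$, so (10) gives $N\le n^{1-\delta}$ for some $\delta>0$. In both cases these solutions have $x_S=o_P(1)$ uniformly. They also satisfy $F_n(\hat a,\hat b)\ge G(\emptyset)$, so Lemma 2 gives $d(C)=o_P(1)$ uniformly.

Define

$$\hat\lambda=\sup\{\lambda:\text{some solution at }\lambda\text{ is not small}\}.$$

For fixed $t>t_2$, (12) and the monotonicity of $|\mathcal A|$ give $\hat\lambda\le\lambda_t$ w.h.p. For fixed $t\in(t_2-\epsilon,t_2)$, part 3 of Theorem 1 bounds $x_S$ away from zero at $\lambda_t$. By the previous paragraph such a solution cannot be small, so $\hat\lambda\ge\lambda_t$ w.h.p. Hence $\hat\lambda=(1+o_P(1))\lambda_{t_2}$, which is the stated location.

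All solutions above $\hat\lambda$ are small, which proves the first claim. By monotonicity, all solutions below $\hat\lambda$ have $N\ge\eta n/\log p-m$. Lemma 1, applied with $t_2-\epsilon$ and $\eta/2$, bounds $d(C)$ away from zero on $[\lambda_{t_2-\epsilon},\hat\lambda)$. Decreasing $\delta$ if necessary gives the second claim. ∎

### F. Proof of Proposition 4

Assumption a) is clear. For b), we first check that the optimal two-cluster split of $X=\beta U+\zeta_1$, with $\beta\ge0$, is at zero. Results of this type are due to Yamamoto and Shinozaki (2000); we include a direct argument.

An optimal split point $s$ is the midpoint of the two conditional means. For $s>0$, symmetry turns this condition into

$$\mathbb E(X-s\mid X>s)\Pr(|X|\le s)=s.$$

Put $w=(\beta-s)_+$. The first factor is at most $w+\sqrt{2/\pi}$, since this bound holds for each mixture component. The second factor is at most $2s\phi(w)$. The function $2\phi(w)(w+\sqrt{2/\pi})$ is largest where $w(w+\sqrt{2/\pi})=1$, and its value there is below $0.94$. The condition thus fails for $s>0$, and by symmetry also for $s<0$.

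Because $(Y,Z)$ has mean zero, two optimal centers lie on a line through the origin. By the above, they are $\pm v\,\mathbb E|v\cdot(Y,Z)|$ for a unit vector $v$ that maximizes this expectation. Each projection $v\cdot(Y,Z)$ is distributed as a multiple of $\beta U+\zeta_1$ with $\beta\le\mu\sqrt m$. Equality holds only for $v=\pm(\mathbf 1_m,0)/\sqrt m$, and these directions also maximize the variance. The ratio $\mathbb E|\beta+\zeta_1|/\sqrt{1+\beta^2}$ is strictly increasing, because its derivative has the sign of

$$2\Phi(\beta)-1-2\beta\phi(\beta)>0\qquad(\beta>0).$$

This proves b).

The formula for $\kappa$ follows from $\kappa=4w_{12}$. The last inequality also gives

$$\mathbb E|\beta+\zeta_1|=\beta(2\Phi(\beta)-1)+2\phi(\beta)>2(1+\beta^2)\phi(\beta).$$

Taking $\beta=\mu\sqrt m$ shows that $\kappa<1$, which is c).

As $\mu\to\infty$, we have $c_1\to1$. On the other hand, $\mathbb E|a_1^*\cdot Y|=\|a_1^*\|^2\le m$. By Jensen's inequality, the first term in (11) exceeds $F^*$ by

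$$2c\,\mathbb E\log\big(1+e^{-2|a_1^*\cdot Y|/c}\big)\ge2\log(1+e^{-2m}).$$

So (11) bounds $c_2$ away from $1$ uniformly in $\mu$, and $c_2>c_1$ for large $\mu$.

Finally, let $m=1$ and $\mu\ge2.5$. Then $\kappa\le2(1+\mu^2)\phi(\mu)/\mu<0.102$, so $c_1<1.12$. Taking $a=0$ and $b_1=-b_2=(1.2,0)$ gives

$$\Psi(1.2)\ge2.4\log\{2\Phi(1)\}-0.24>1.008.$$

Since $F^*\le1$, it follows that $c_2>1.2$. ∎
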